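# EXTREMAL SHIFT FOR PROBLEMS WITH CONVEX EPIGRAPHS. A SHORT PROOF OF CONVERGENCE

Claude

*Autonomous unpublished manuscript*

A short proof is given of Kryazhimskii's theorem that the extremal shift algorithm converges to the set of global solutions of a feasible equality-constrained minimization problem. The conditions on the steps and tolerances are the original ones, and so are those on the data: a bounded lower semicontinuous objective, a bounded weakly continuous constraint function with values in a Hilbert space, compactness of asymptotically feasible sequences, and a convex epigraph. The proof expands one square to show that a rescaled penalty function is bounded above. It needs no randomization, no Lagrange multiplier and no lemma on perturbed recursions.

**Keywords:** nonconvex optimization, extremal shift, penalty methods

## 1. Introduction

This note concerns the approximation of global solutions of the problem

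$$\text{minimize } J(x),\qquad x\in X,\qquad F(x)=0, \tag{1}$$

where $X$ is a metric space, $J$ is real-valued, and $F$ maps $X$ into a real Hilbert space $Y$ with scalar product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. Throughout, at least one point is feasible. The infimum in (1) is denoted by $J^0$, and the set of minimizers by $X^0$. The hypotheses, taken from (Kryazhimskii, 2001), are these:

(i) $J$ is bounded and lower semicontinuous;

(ii) $F$ is bounded, and continuous for the weak topology of $Y$;

(iii) $F$ is a *compactifier*: if $|F(x_k)|\to0$, then $(x_k)$ has a convergent subsequence;

(iv) the *epigraph* $E=\{(F(x),y):\ x\in X,\ y\ge J(x)\}$ is convex.

The main result of that paper, its Theorem 7, states that under (i)–(iv) an iteration based on the extremal shift principle (Krasovskii and Subbotin, 1988) converges to $X^0$. The proof passes to probability measures on $X$ and derives a recursion with error terms for the quantity

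$$\zeta_k=\tau_k|F_k|^2+J_k-J^0$$

(the notation is explained in Section 2). The recursion is resolved by a lemma on numerical sequences adapted from (Ermoliev *et al.*, 1997), and compactness finishes the argument. The method was developed further in (Kryazhimskii and Osipov, 2004). We have not seen the text of that paper, and our comparisons do not cover it.

The iteration can also be read as a conditional gradient method on $E$ with a growing quadratic penalty. Methods of this kind are analyzed in (Yurtsever *et al.*, 2018; Zhang *et al.*, 2024; Wang *et al.*, 2026). These papers obtain rates for specific step rules, in finite dimensions and under hypotheses that provide a Lagrange multiplier, so they do not contain Kryazhimskii's theorem. In the present setting, the conditional gradient estimate again leads to a perturbed recursion, $\zeta_{k+1}\le(1-\delta_{k+1})\zeta_k+o(\delta_{k+1})$, which needs a separate argument.

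In Section 2 we bypass this step. We replace $J^0$ in $\zeta_k$ by a level $y>J^0$ and multiply by $\tau_k$. The resulting quantity satisfies $V_{k+1}\le\max\{V_k,0\}$ for large $k$, with no error term, and its boundedness from above is all that is needed.

The ingredients have precedents. The quantity $\zeta_k$ and the final compactness argument are those of (Kryazhimskii, 2001), and scaling by time appears in (Kryazhimskii, 1999). Weighting an optimality gap by a growing factor is a common device (Bansal and Gupta, 2017), as is absorbing vanishing errors in a fixed margin. The expansion of the square follows the perceptron argument (Novikoff, 1962) and the drift-plus-penalty method (Neely, 2014). Our contribution is the combination that removes the error terms.

Sections 3 and 4 are not needed for the main theorem. They recover the other convergence theorems of (Kryazhimskii, 2001), which concern sequences of measures and a bilinear control system.

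## 2. General Case. Convergence of the Method

Let steps $\delta_k\in(0,1)$ and tolerances $\sigma_k\ge0$ $(k=1,2,\dots)$ satisfy

$$\tau_k:=\delta_1+\dots+\delta_k\to\infty,\qquad \delta_k\tau_k\to0,\qquad \sigma_k\tau_k\to0. \tag{2}$$

The algorithm starts from any $v_0\in X$, with $F_0=F(v_0)$ and $J_0=J(v_0)$. At step $k=0,1,\dots$ it forms

$$\psi_k(v)=2(1-\delta_{k+1})\langle F_k,F(v)\rangle+\frac{J(v)}{\tau_{k+1}}, \tag{3}$$

chooses $v_{k+1}\in X$ with

$$\psi_k(v_{k+1})\le\inf_X\psi_k+\sigma_{k+1}, \tag{4}$$

and averages:

$$(F_{k+1},J_{k+1})=(1-\delta_{k+1})(F_k,J_k)+\delta_{k+1}\big(F(v_{k+1}),J(v_{k+1})\big). \tag{5}$$

The $k$-th approximate solution is any $x_k\in X$ such that

$$F(x_k)=F_k,\qquad J(x_k)\le J_k. \tag{6}$$

A sequence $((v_k,F_k,J_k,x_k))$ obtained in this way is an *extremal shift sequence*.

**Remark 1.** By (iv) and (5), every $(F_k,J_k)$ lies in $E$, so (6) is solvable. Since $\psi_k$ is bounded, (4) is solvable whenever $\sigma_{k+1}>0$. Zero tolerance is allowed when the infimum is attained.

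**Theorem 1** (Kryazhimskii, 2001, Theorem 7). *Let (i)–(iv) and (2) hold. Then $X^0$ is nonempty, and every extremal shift sequence satisfies*

$$\operatorname{dist}(x_k,X^0)\to0,\qquad J(x_k)\to J^0,\qquad J_k\to J^0. \tag{7}$$

The proof consists of two lemmas. The first uses no topology on $X$ and no convexity.

**Lemma 1.** *Let $X$ be any set, $F$ be bounded, $J$ be bounded below, and problem (1) be feasible. Then (2)–(5) imply $|F_k|\to0$ and $\limsup J_k\le J^0$.*

*Proof.* Fix $y>J^0$ and put

$$V_k=|\tau_kF_k|^2+\tau_k(J_k-y).$$

For $k\ge1$, write $\delta,\tau,\sigma,v$ for $\delta_{k+1},\tau_{k+1},\sigma_{k+1},v_{k+1}$, and let $\rho=(1-\delta)\tau/\tau_k>0$. By (5),

$$\tau F_{k+1}=\rho\tau_kF_k+\delta\tau F(v),\qquad \tau(J_{k+1}-y)=\rho\tau_k(J_k-y)+\delta\tau(J(v)-y).$$

Square the first equality and add the second:

$$V_{k+1}=\rho^2|\tau_kF_k|^2+\rho\tau_k(J_k-y)+\delta\tau\Big[\tau\psi_k(v)-y+\delta\tau|F(v)|^2\Big]. \tag{8}$$

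At feasible points $\tau\psi_k$ equals $J$, so (4) gives $\tau\psi_k(v)\le J^0+\sigma\tau$. Since $\sigma\tau\to0$, $\delta\tau\to0$ and $F$ is bounded, the bracket in (8) is negative for large $k$. Moreover, $\rho\le1$ as soon as $\tau\ge1$, because then $\tau-\delta\tau\le\tau-\delta=\tau_k$. Hence, for large $k$,

$$V_{k+1}\le\rho V_k\le\max\{V_k,0\}.$$

Thus $V_k$ is bounded above by a constant $C$, that is,

$$\tau_k|F_k|^2+J_k\le y+C/\tau_k .$$

Since $\tau_k\to\infty$ and $J_k\ge\inf_XJ$, this gives $|F_k|\to0$ and $\limsup J_k\le y$. Finally, $y>J^0$ was arbitrary. ■

**Lemma 2.** *Let (i)–(iii) hold. If points $x_k\in X$ and numbers $J_k\ge J(x_k)$ satisfy $|F(x_k)|\to0$ and $\limsup J_k\le J^0$, then $X^0$ is nonempty and (7) holds.*

*Proof.* By (iii), every subsequence of $(x_k)$ has a further subsequence $(x_{k_j})$ converging to some $x$. By (ii), $F(x)=0$, and then by (i),

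$$J^0\le J(x)\le\liminf J(x_{k_j})\le\limsup J_{k_j}\le J^0.$$

So $x\in X^0$ and, as $J(x_{k_j})\le J_{k_j}$, all three limits in (7) hold along $(k_j)$. The initial subsequence was arbitrary, so they hold for the whole sequence. ■

*Proof of Theorem 1.* Lemma 1 and (6) supply the hypotheses of Lemma 2. ■

**Remark 2.** Geometrically, the point $(\tau_kF_k,\ \tau_k(J_k-y))$ stays in a fixed paraboloid $\{(w,s):|w|^2+s\le C\}$ with $C\ge0$. For large $k$, each iteration contracts this point towards the origin and then displaces it so that $|w|^2+s$ decreases.

**Remark 3.** The formula $\tau_k=\delta_1+\dots+\delta_k$ served only to give $\rho\le1$. Theorem 1 therefore holds for any positive weights $\tau_k$ that satisfy the three limit relations in (2) and, for large $k$, the inequality $(1-\delta_{k+1})\tau_{k+1}\le\tau_k$. Inequalities of this type also occur in conditional gradient analyses; compare (3.17) in (Zhang *et al.*, 2024).

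## 3. Extended Problems. Sequences of Measures

Let $M$ be the set of finitely supported probability measures on $X$. If $X$ is compact and $J$ is continuous, $M$ may instead be the set $\mathrm{pm}(X)$ of all Borel probability measures. In the weak* topology, $\mathrm{pm}(X)$ is compact and metrizable (Warga, 1972, Ch. IV).

For $\mu\in M$, put $J(\mu)=\int J\,d\mu$ and $F(\mu)=\int F\,d\mu$, the latter integral being taken in the weak sense. The *extended problem* is (1) with $M$ in place of $X$. Its optimal value $\hat J^0$ is at most $J^0$, since $M$ contains the point masses.

An *extended sequence* starts at any $\mu_0\in M$ and obeys

$$\mu_{k+1}=(1-\delta_{k+1})\mu_k+\delta_{k+1}\nu_{k+1},$$

where $\nu_{k+1}$ minimizes (3) over $M$ to within $\sigma_{k+1}$, with $F_k=F(\mu_k)$. The following statement covers Theorems 2, 3 and 6 of (Kryazhimskii, 2001). Theorem 4 there is the compact case of Theorem 1.

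**Corollary 1.** *Let (i)–(iii) and (2) hold, let $(\mu_k)$ be an extended sequence, and put $F_k=F(\mu_k)$, $J_k=J(\mu_k)$.*

(a) *If $E$ is convex, then points $x_k$ satisfying (6) exist, and (7) holds for every choice of them.*

(b) *If $X$ is compact, $J$ is continuous and $M=\mathrm{pm}(X)$, then $(\mu_k)$ converges to the solution set of the extended problem and $J_k\to\hat J^0$, whether or not $E$ is convex.*

*Proof.* Lemma 1, applied to the set $M$ with $v_0=\mu_0$ and $v_k=\nu_k$, gives $|F_k|\to0$ and $\limsup J_k\le\hat J^0\le J^0$.

For (b), apply Lemma 2 on the compact space $M$ with $x_k=\mu_k$. On this space $J$ is continuous and $F$ is weakly continuous, by the definition of the weak* topology.

For (a), apply Lemma 2 on $X$. The points $x_k$ exist because $(F(\mu),J(\mu))\in E$ for all $\mu\in M$. For finitely supported $\mu$ this is convexity. For $M=\mathrm{pm}(X)$, the set $E$ is also closed, being the sum of a weakly compact set and a closed ray. It therefore contains this barycenter, by the separation theorem. ■

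## 4. Bilinear System. Application to Optimal Control

On a bounded interval $[t_0,\vartheta]$, consider the problem

$$\text{minimize}\quad J(u,z)=\int_{t_0}^{\vartheta}\sum_{i=1}^n\big[c_i(t)u_i(t)^2+h_i(t,z_i(t))\big]\,dt,$$

$$\dot z_i=f_i(t,u,z):=\sum_{j=1}^n\big[a_{ij}(t)+b_{ij}(t)u_j\big]z_j,\qquad z(t_0)=\bar z, \tag{9}$$

$$u(t)\in U=\prod_{i=1}^n[u_i^-,u_i^+],\qquad z(t)\in Z.$$

Here $Z\subset\mathbb R^n$ is convex and compact, and $a_{ij}$, $b_{ij}$ and $c_i>0$ are bounded and measurable. The functions $h_i(t,p)$ are bounded, measurable in $t$ and twice continuously differentiable in $p$. We suppose that an admissible process exists.

**Condition 1.** For each $i$, the number $u_i^-$ is positive and, for all $z\in Z$ and all $t$,

$$z_i>0,\qquad z_i^2\,\partial_p^2h_i(t,z_i)\ge2c_i(t)(u_i^+)^2 .$$

This is the condition of (Kryazhimskii, 2001). We read the exponent in its formula (68) as 2, in agreement with the proof given there.

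Let $Y=L^2([t_0,\vartheta],\mathbb R^n)$ and $X=\mathcal U\times\mathcal Z$. Here $\mathcal U\subset Y$ consists of the $U$-valued functions and carries a metric for the weak topology, in which it is compact. The set $\mathcal Z\subset Y$ consists of the $Z$-valued functions and carries the norm metric. Define

$$F(u,z)(t)=z(t)-\bar z-\int_{t_0}^tf(s,u(s),z(s))\,ds .$$

Up to changes on null sets, the zeros of $F$ are the admissible processes, so (9) has the form (1).

**Corollary 2** (Kryazhimskii, 2001, Theorem 10). *Under Condition 1 and (2), every extremal shift sequence for problem (9) satisfies (7).*

*Proof.* We verify (i)–(iv). Both $J$ and $F$ are bounded. The part of $J$ depending on $u$ is convex and norm continuous, hence weakly lower semicontinuous. The part depending on $z$ is continuous by dominated convergence. This gives (i).

Put $q_i=u_iz_i$. The map $(u,z)\mapsto(q,z)$ is continuous from $X$ to $Y\times Y$ with the weak topology, and $F$ is a continuous affine function of $(q,z)$. This gives (ii).

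The functions $z-F(u,z)$ are uniformly Lipschitz and equal $\bar z$ at $t_0$. The Arzelà–Ascoli theorem and the compactness of $\mathcal U$ give (iii).

For (iv), we use $(q,z)$ as coordinates, following the original proof. They turn $X$ into the convex set $\{z\in\mathcal Z,\ u_i^-z_i\le q_i\le u_i^+z_i\}$ and make $F$ affine, so it suffices to show that $J$ becomes convex. Fix $t$ and $i$, drop the index, and let primes denote derivatives along a segment in these coordinates. From $q''=z''=0$ we get $u''=-2u'z'/z$, whence

$$\big(cu^2+h(t,z)\big)''=2c\Big(u'-\frac{uz'}{z}\Big)^2+\Big(\partial_p^2h(t,z)-\frac{2cu^2}{z^2}\Big)(z')^2\ge0$$

by Condition 1. Theorem 1 now applies. ■

**Remark 4.** By Fubini's theorem, $\psi_k(u,z)$ is, up to a constant, the integral of a function of $(t,u(t),z(t))$. Any measurable pointwise minimizer of this function over $U\times Z$ satisfies (4). Corollary 2 therefore includes the pointwise algorithm (75)–(83) of (Kryazhimskii, 2001).
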